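# Sharp Efficiency Bounds for Weighted Quantile Regression with Finitely Many Quantiles

Claude

*Autonomous unpublished manuscript*

### Abstract

Weighted quantile regression (WQR) averages the slopes fitted at $K$ quantile levels. As $K\to\infty$, the bounds of Xiong and Tian guarantee an efficiency of 61.6% relative to least squares (LS) and 71.3% relative to composite quantile regression (CQR). We consider the linear model of fixed dimension with iid errors whose density is positive and continuous on an interval. For every finite $K$, with levels and weights tuned to the error law, we give exact variational formulas for the worst-case asymptotic efficiency relative to both competitors. The least favourable densities can be taken log-concave, and negative weights do not improve the worst case. Relative to CQR with any number of levels, the efficiency is at least $K^2/(K^2+1)$. Relative to the limiting CQR, the sharp value is $1-K^{-2}+O(K^{-3})$. Two levels already guarantee 71.6% against LS and 80.6% against the limiting CQR. For bounded covariates, a data-driven estimator attains these guarantees, and it needs no smoothness of the error law. We also show that the sharp LS bound for the original estimator of Xiong and Tian, as $K\to\infty$, lies between 96.1% and 96.4%.

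*Key words:* Weighted quantile regression, Composite quantile regression, Asymptotic relative efficiency, Least favourable density.

## 1 Introduction

Quantile regression (QR; Koenker and Bassett, 1978) at a prescribed level is robust, but its efficiency can be arbitrarily small. CQR (Zou and Yuan, 2008) pools the check losses of many levels. In the limit it has the variance of the Wilcoxon estimator, and hence efficiency at least 0.864 relative to LS (Hodges and Lehmann, 1956). Xiong and Tian (2019) proposed the cheaper WQR estimator, an average of separate fits with weights based on the sparsity function. As $K\to\infty$, their Theorem 3 bounds its efficiency relative to CQR below by $4/\{3(\pi^2-8)\}\approx0.713$. Their Theorem 2, combined with the Hodges–Lehmann inequality, gives 0.616 relative to LS. Bounds of the first kind for rank scores appear in Gastwirth (1970) and Hallin, Swan and Verdebout (2013).

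Better weights are known when the number of levels is unlimited. Normal scores never lose to LS (Chernoff and Savage, 1958), and optimal weights reach the Cramér–Rao bound under regularity conditions (Portnoy and Koenker, 1989; Zhao and Xiao, 2014). Optimal weights at given levels are studied by Koenker (1984), Zhao and Xiao (2014) and Bloznelis, Claeskens and Zhou (2019). Asymptotically optimal levels for a given density are studied by Eubank (1981). These results do not provide a distribution-free guarantee for finite $K$. Indeed, on any prescribed finite grid the worst-case efficiency is zero, whatever the weights.

In this study we determine what $K$ well-placed levels can guarantee. The main result identifies the worst-case efficiency, relative to any nonnegative weighting of quantiles, with the solution of a shortest-path problem. From it we derive an exact formula for LS and nearly matching explicit bounds for CQR. Two levels turn out to exceed both limiting guarantees of Xiong and Tian, and four levels exceed the Hodges–Lehmann constant. We also find the sharp LS constant of their original estimator, and we construct an estimator that learns its levels and weights from the data.

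Section 2 states the results, Section 3 evaluates the constants, and Section 4 contains a discussion. Proofs are given in the Appendix.

## 2 Weighted Quantile Regression with K Levels and Its Properties

Consider the model

$$Y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,$$

under the following conditions.

- **C1.** The errors are iid with distribution function $F$.
- **C2.** The $x_i\in\mathbb R^p$ are nonrandom and bounded, $p$ is fixed, $n^{-1}\sum x_i\to0$, and $n^{-1}\sum x_ix_i^T\to D$ with $D$ positive definite.

Let $\mathcal F$ be the class of densities that are positive and continuous on an open interval, possibly unbounded, and zero elsewhere. Except in Section 2.2, $F$ has a density $f\in\mathcal F$. Write $g=f\circ F^{-1}$ for the reciprocal of the sparsity function and $\sigma^2(g)$ for the error variance. Every positive continuous $g$ on $(0,1)$ arises in this way, and $g$ is concave exactly when $f$ is log-concave.

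Let $U$ be uniform on $(0,1)$ and let $G(s,t)=s\wedge t-st$. For a finite signed measure $\nu\neq0$ on $(0,1)$, put

$$\|\nu\|^2=\iint G\,d\nu\,d\nu=\operatorname{Var}\nu((0,U]),\qquad I(\nu,g)=\frac{(\int g\,d\nu)^2}{\|\nu\|^2}.$$

We identify an integrable function $a$ with the measure $a(t)\,dt$, and write $\|\cdot\|_2$ for the $L^2(0,1)$ norm.

Let $\hat\beta_\tau$ be the QR slope at level $\tau$, fitted with an intercept. A *design* $\nu=\sum_{k=1}^Kb_k\delta_{\tau_k}$ with $\int g\,d\nu\ne0$ defines the WQR estimate

$$\hat\beta_\nu=\sum_{k=1}^Kw_k\hat\beta_{\tau_k},\qquad w_k=\frac{b_kg(\tau_k)}{\int g\,d\nu}.\tag{1}$$

Every weight vector with sum one has this form. By Koenker and Bassett (1978), the vectors $\sqrt n(\hat\beta_{\tau_k}-\beta)$ are jointly asymptotically centred normal, with covariances $G(\tau_j,\tau_k)D^{-1}/\{g(\tau_j)g(\tau_k)\}$. Hence

$$\sqrt n(\hat\beta_\nu-\beta)\xrightarrow{D}N\{0,D^{-1}/I(\nu,g)\}.$$

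The best precision available from a convex combination of $K$ fits is therefore

$$I_K(g)=\sup\{I(\nu,g):\ \nu\ge0\text{ has at most }K\text{ atoms}\}.$$

LS has asymptotic covariance $\sigma^2(g)D^{-1}$. CQR with $M$ equally spaced levels has asymptotic covariance $D^{-1}/I(\lambda_M,g)$, where $\lambda_M$ is uniform on $\{j/(M+1):1\le j\le M\}$ (Zou and Yuan, 2008). The *limiting CQR* corresponds to Lebesgue measure $\lambda_\infty$, for which $I(\lambda_\infty,g)=12(\int f^2)^2$. For a finite positive measure $\mu$ on $(0,1)$, define the worst-case efficiencies

$$e_K(\mu)=\inf_{f\in\mathcal F:\ \int g\,d\mu<\infty}\frac{I_K(g)}{I(\mu,g)},\qquad e_K^{LS}=\inf_{f\in\mathcal F:\ \sigma^2(g)<\infty}\sigma^2(g)I_K(g).$$

The levels must be allowed to depend on $f$. For prescribed levels, take $g=1$ except for dips down to height $\eta$, of width $\eta^2$, around those levels. As $\eta\to0$, the efficiency relative to LS and to the limiting CQR tends to zero, uniformly over the weights.

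A *sweep* is an absolutely continuous nondecreasing map $y$ of $[0,K]$ onto $[0,1]$. Let $|\mu|$ be the mass of $\mu$ and $q$ the quantile function of $\mu/|\mu|$. A sweep gives a path of designs

$$\nu_s=|\mu|\sum_{k=0}^{K-1}y'(s+k)\,\delta_{q(y(s+k))},\qquad0<s<1,\tag{2}$$

where terms with $y'=0$ are omitted. All levels move to the right, and each covers its own part of $\mu$. A change of variables gives $\int_0^1\nu_s\,ds=\mu$. Define the length of the sweep and the minimal length by

$$L(y,\mu)=\int_0^1\|\nu_s\|\,ds,\qquad \ell_K(\mu)=\inf_yL(y,\mu).$$

**Theorem 1** *For every $K\ge1$ and every nonzero finite positive measure $\mu$ on $(0,1)$,*

$$e_K(\mu)=\frac{\|\mu\|^2}{\ell_K(\mu)^2}.$$

*The infimum defining $e_K(\mu)$ is attained at a log-concave density. Its value is unchanged if negative weights are allowed.*

Thus every sweep certifies a distribution-free guarantee, and these certificates approach the best possible one.

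### 2.1 Asymptotic relative efficiency

#### (1) ARE of WQR with respect to LS

Let $\mathcal H$ consist of the absolutely continuous $H\ge0$ on $[0,1]$ with $H(0)=H(1)=0$ and $0<\|H'\|_2<\infty$. For integrable $a\ge0$, put

$$\kappa(a)=\sup_{H\in\mathcal H}\frac{(\int_0^1\sqrt{aH})^4}{\|H'\|_2^2}.$$

The estimator of Xiong and Tian is (1) with $\tau_k=k/(K+1)$ and $b_k=a_0(\tau_k)$, where $a_0(t)=\{t(1-t)\}^{-1/2}$. Denote its asymptotic relative efficiency (ARE) with respect to LS by $\mathrm{ARE}_1(K,f)$.

**Theorem 2** *For every $f\in\mathcal F$ with finite variance,*

$$\liminf_{K\to\infty}\mathrm{ARE}_1(K,f)\ge\theta^*:=\frac{4\kappa(a_0)}{\pi^2-8},\qquad 0.961<\theta^*<0.964.$$

*The bound is attained by a law with quantile function $-H'$, where $H\in\mathcal H$ solves $-H''=\sqrt{a_0/H}$.*

The next result treats finite $K$.

**Theorem 3** *For every $K\ge1$,*

$$e_K^{LS}=\sup_a\frac{\kappa(a)}{\ell_K(a)^2},$$

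*where $a$ ranges over the probability densities on $(0,1)$. The infimum defining $e_K^{LS}$ is attained at a log-concave density, and is unchanged if negative weights are allowed. Moreover,*

$$e_1^{LS}=\frac{\pi^2}4-2,\qquad e_2^{LS}>0.716,\qquad e_3^{LS}>0.816,\qquad e_4^{LS}>0.866.$$

#### (2) ARE of WQR with respect to CQR

**Theorem 4** *(a) For every $K\geq 1$ and every probability measure $\mu$ on $(0,1)$,*

$$e_K(\mu)\ge\frac{12K^2\|\mu\|^2}{12K^2\|\mu\|^2+1}.$$

*In particular, $e_K(\lambda_M)\ge K^2/(K^2+1)$ for all $1\le M\le\infty$.*

*(b) For the limiting CQR,*

$$\frac{K^2}{K^2+1}<\frac{4K^2}{\Big(\sqrt{K^2-1}+\frac{K^2+2}{\sqrt3}\arcsin\sqrt{\frac3{K^2+2}}\Big)^2}\le e_K(\lambda_\infty)\le1-\frac1{(K+1)^2}.$$

*Hence $e_K(\lambda_\infty)=1-K^{-2}+O(K^{-3})$. Also, $e_1(\lambda_\infty)=16/(3\pi^2)$.*

Table 1 collects the constants. To guarantee 80%, 90% and 94% of the efficiency of the limiting CQR, the smallest sufficient numbers of levels are exactly 2, 3 and 4.

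Table 1: Worst-case efficiency of WQR with $K$ tuned levels. The first row gives exact values, rounded.

| $K$ | LS, lower bound | Limiting CQR, lower bound | Limiting CQR, upper bound |
|---|---|---|---|
| 1 | 0.467 | 0.540 | 0.540 |
| 2 | 0.716 | 0.806 | 0.889 |
| 3 | 0.816 | 0.901 | 0.938 |
| 4 | 0.866 | 0.941 | 0.960 |

### 2.2 Data-driven WQR for an arbitrary error distribution

We now drop all assumptions on $F$. The construction uses smoothing and sample splitting, as in adaptive estimation (Stone, 1975; Bickel, 1982). Let $m=\lfloor\sqrt n\rfloor$ and $h=1/\log n$. Let $Z_1,\dots,Z_n$ be iid with the standard logistic distribution function $\Psi$, independent of the data.

1. Let $\tilde\beta$ be the median regression slope of $Y_i+Z_i$ on $x_i$, $i\le m$. Put
$$\hat F(z)=\frac1m\sum_{i\le m}\Psi\Big(\frac{z-Y_i+x_i^T\tilde\beta}h\Big),\qquad\hat g=\hat F'\circ\hat F^{-1}.$$
2. Let $\hat\nu$ be a measurable maximiser of $I(\nu,\hat g)$ over the nonnegative designs with at most $K$ levels, all in the compact set $\{\hat g\ge h^2\}$. If this set is empty, take $\hat\nu=\delta_{1/2}$.
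3. Fit QR to $(x_i,Y_i+hZ_i)$, $i>m$, at the selected levels. Let $\hat\beta$ be the average (1), formed with $\hat\nu$ and $\hat g$.

Let $f_n$ and $F_n$ be the density and distribution function of $\varepsilon_1+hZ_1$, and put $g_n=f_n\circ F_n^{-1}$.

**Theorem 5** *Assume C1–C2 and fix $K$. For every $F$, we have $\liminf I_K(g_n)>0$ and*

$$\sqrt{nI_K(g_n)}\,(\hat\beta-\beta)\xrightarrow{D}N(0,D^{-1}).$$

*Furthermore:*

*(a) If $F$ has a density in $\mathcal F$, then $I_K(g_n)\to I_K(g)\in(0,\infty]$.*

*(b) If $F$ has variance $\sigma^2\in(0,\infty)$, then $\liminf\sigma^2I_K(g_n)\ge e_K^{LS}$.*

*(c) If $F$ has any density $f$, then $\liminf I_K(g_n)\ge12\,e_K(\lambda_\infty)(\int f^2)^2$.*

## 3 Numerical Evaluation of the Bounds

Put $\omega(t)=4t(1-t)$ and

$$B_\gamma=\int_0^1\omega^\gamma=\frac{\sqrt\pi\,\Gamma(\gamma+1)}{2\Gamma(\gamma+3/2)}.$$

We need the following values, given to five decimals.

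| $\gamma$ | $-2/3$ | $-1/3$ | $1/6$ | $3/16$ | $1/4$ | $5/8$ | $3/4$ |
|---|---|---|---|---|---|---|---|
| $B_\gamma$ | 2.10327 | 1.29355 | 0.91074 | 0.90114 | 0.87402 | 0.74997 | 0.71888 |

#### (1) The constant in Theorem 2

For $H=\omega^{7/8}$, the identity $\omega'^2=16(1-\omega)$ gives $\|H'\|_2^2=\frac{49}6B_{3/4}$. Since $a_0=2\omega^{-1/2}$, this choice yields

$$\kappa(a_0)\ge\frac{24B_{3/16}^4}{49B_{3/4}}>0.4492,\qquad\kappa(\omega^{-3/8})\ge\frac{6B_{1/4}^4}{49B_{3/4}}>0.09939.\tag{3}$$

For an upper bound, take $g=\omega^{2/3}/2$. Its centred quantile function $Q$ satisfies $Q'=2\omega^{-2/3}$ and $Q(1)=-Q(0)=B_{-2/3}$. Two integrations by parts give

$$\sigma^2(g)=B_{-2/3}^2+\tfrac32\int(\omega^{1/3})'Q=B_{-2/3}^2-3B_{-1/3}.$$

Lemma 2 of the Appendix now gives $\kappa(a_0)\le(B_{-2/3}^2-3B_{-1/3})B_{1/6}^2<0.4505$. Dividing by $\pi^2/4-2=0.467401\ldots$ shows that $0.961<\theta^*<0.964$.

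#### (2) The constants in Theorem 3

For $a>0$, use the sweep $y(x)=\int_0^{x/K}a\big/\int_0^1a$. Its levels form the shifted grid $\tau_k=(s+k-1)/K$, with $b_k=a(\tau_k)/K$. By the Cauchy–Schwarz inequality,

$$\ell_K(a)^2\le V_K(a):=\int_0^1\|\nu_s\|^2ds=\frac1K\Big\{R(0)+2\sum_{j=1}^{K-1}R(j/K)\Big\},$$

where $R(d)=\int_0^{1-d}t(1-d-t)a(t)a(t+d)\,dt$.

For $a=a_0$ we have $R(0)=1$. With $z=(1-d)/(1+d)$, the substitution $t=(1-d)(1+u)/2$ gives

$$R(d)=(1-d)z\int_0^1\sqrt{\frac{1-u^2}{1-z^2u^2}}\,du\le(1-d)z\Big\{\frac\pi4+\frac\pi{32}z^2+\Big(1-\frac{9\pi}{32}\Big)z^4\Big\}.$$

The inequality holds because the integral is a power series in $z^2$ whose coefficients $\pi/4,\pi/32,\dots$ are positive and sum to one. It follows that $V_2(a_0)<0.6330$, $V_3(a_0)<0.5501$ and $V_4(a_0)<0.5187$. By (3), the corresponding efficiencies exceed 0.709, 0.816 and 0.866. These bounds use the weights of Xiong and Tian, and tune only the shift of the grid.

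For $K=2$ the choice $a=\omega^{-3/8}$ is better. The same substitution gives

$$V_2(a)=\frac{B_{1/4}}8+2^{-7/2}\int_0^1\frac{(1-u^2)^{5/8}}{(9-u^2)^{3/8}}\,du.$$

By convexity, $(9-u^2)^{-3/8}\le9^{-3/8}(1-u^2)+8^{-3/8}u^2$. Therefore

$$V_2(a)\le\frac{B_{1/4}}8+2^{-7/2}B_{5/8}\,\frac{13\cdot9^{-3/8}+4\cdot8^{-3/8}}{17}<0.13865,$$

and (3) yields $e_2^{LS}>0.716$.

## 4 Discussion

A distribution-free efficiency guarantee for WQR requires only a few levels, provided that their positions adapt to the error law. Theorems 1 and 3 characterise the best guarantee for each $K$, and Theorem 5 attains it from data.

For $K\ge2$ we have no closed form for $e_K^{LS}$ or $e_K(\lambda_\infty)$. The formulas are exact but variational, and the corresponding entries of Table 1 are bounds. The proof of Theorem 1 shows how to approximate $\ell_K(\mu)$ by finite convex programs with an explicit error bound. All results are asymptotic in $n$ and concern slopes under iid errors. We make no claim about finite samples or heteroscedastic models.

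## Appendix

Several ingredients are borrowed. Concave majorants of $g$ are central to the work of Feng, Kao, Xu and Samworth (2024) on convex M-estimation. Quadrangle inequalities such as (A.5) are standard in scalar quantization (Wu, 1991). Lemma 2 is in the spirit of Gastwirth and Wolff (1968). The proof of Theorem 4(a) uses subtractive dither (Schuchman, 1964).

### A.1 Proof of Theorem 1

By homogeneity, assume $|\mu|=1$. For every sweep,

$$\int g\,d\mu=\int_0^1\!\!\int g\,d\nu_s\,ds\le I_K(g)^{1/2}L(y,\mu).\tag{A.1}$$

This proves $e_K(\mu)\ge\|\mu\|^2/\ell_K(\mu)^2$. The rest of the proof establishes the converse.

Set $g(0)=g(1)=0$. The *cells* of a finite set $S\subset(0,1)$ are the pairs $(l,r)$ of consecutive points of $S\cup\{0,1\}$. Let $g_S$ be the linear interpolant of $g$ at these points, and put

$$c(l,r)=\frac{\{g(r)-g(l)\}^2}{r-l},\qquad E_S(g)=\|g_S'\|_2^2=\sum_{\text{cells}}c(l,r),\qquad\nu_S=-g_S''.$$

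For a signed measure $\nu$ on $S$, we have $\int g\,d\nu=-\int_0^1g_S'(u)\,\nu((0,u])\,du$, while $\int g_S'=0$. The Cauchy–Schwarz inequality and its equality case give

$$I(\nu,g)\le E_S(g),\qquad\int g\,d\nu_S=\|\nu_S\|^2=E_S(g).\tag{A.2}$$

In particular, $E_S(g)$ is nondecreasing in $S$.

Let $\mathcal C_K$ be the set of concave $g$ on $[0,1]$ that vanish at both ends and satisfy $E_S(g)\le1$ whenever $|S|\le K$. Taking $|S|=1$ shows that $0\le g(t)\le\sqrt{t(1-t)}$. Concavity then gives $|g(s)-g(t)|\le|s-t|^{1/2}$. Thus $\mathcal C_K$ is convex and compact in the uniform norm. We shall prove

$$\max_{g\in\mathcal C_K}\int g\,d\mu=\ell_K(\mu).\tag{A.3}$$

This suffices. A maximiser is nonzero and concave, so it comes from a log-concave density in $\mathcal F$. At this density $I(\mu,g)=\ell_K(\mu)^2/\|\mu\|^2$, whereas every $K$-level design, signed or not, has $I(\nu,g)\le1$ by (A.2).

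The inequality "$\le$" in (A.3) follows from (A.1) and (A.2). For "$\ge$" we need a lemma.

**Lemma 1** *Let $P\subset(0,1)$ be finite with $|P|>K$. Let $g:P\cup\{0,1\}\to\mathbb R$ vanish at $0$ and $1$ and satisfy $E_S(g)\le1$ for all $K$-subsets $S$ of $P$. Then its least concave majorant $\bar g$ on $[0,1]$ belongs to $\mathcal C_K$.*

*Proof.* The function $\bar g$ is piecewise linear and vanishes at $0$ and $1$. Its kinks lie in $P$, and it equals $g$ at each kink.

Take $S\subset(0,1)$ with $|S|\le K$. Suppose $x\in S$ is not a kink, and let $l<x<r$ be its neighbours in $S\cup\{0,1\}$. Let $\varphi$ be the affine function that equals $\bar g$ on the linear piece containing $x$. As $x$ moves within the intersection of this piece with $[l,r]$,

$$E_S(\bar g)=\text{const}+\frac{\{\varphi(l)-\bar g(l)\}^2}{x-l}+\frac{\{\varphi(r)-\bar g(r)\}^2}{r-x}.\tag{A.4}$$

If $x$ can reach $l$ or $r$, the corresponding numerator is zero and the term is omitted. The expression is convex in $x$. Hence $x$ can be moved to a kink, or merged with a neighbour, without decreasing it. After finitely many moves only kinks remain, and so $E_S(\bar g)\le1$. ∎

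*Step 1: a finite program.* Suppose first that $\mu$ has finite support $P$ with $|P|>K$. Maximise $\int g\,d\mu$ over $g\in\mathbb R^P$, subject to $E_S(g)\le1$ for all $K$-subsets $S$ of $P$. The feasible set is compact and contains $0$ in its interior. Let $g$ be a maximiser and $\Lambda>0$ the maximum. Since $\mu$ charges every point of $P$, Lemma 1 forces $g=\bar g$ on $P$. We identify $g$ with $\bar g\in\mathcal C_K$. By concavity, every $\nu_S$ is nonnegative.

The gradient of $E_S$ at $g$ is $2\nu_S$, and $0$ is strictly feasible. The Karush–Kuhn–Tucker conditions therefore give numbers $\alpha_S\ge0$ such that

$$\mu=\sum_S\alpha_S\nu_S,\qquad E_S(g)=1\ \text{ whenever }\alpha_S>0.$$

Integrating $g$ and using (A.2) gives $\sum\alpha_S=\Lambda$.

*Step 2: a strict quadrangle inequality.* Every $t\in P$ is a kink of $g$. To see this, choose $S$ with $\alpha_S>0$ and $\nu_S(\{t\})>0$. If $g$ were affine near $t$, the two numerators in (A.4) could not both vanish, since $g_S$ has a kink at $t$. Then (A.4) would be strictly convex, and a small displacement of $t$ would give $E_S(g)>1$. This contradicts $g\in\mathcal C_K$.

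It follows that, for $l<l'<r'<r$ in $P\cup\{0,1\}$,

$$c(l,r')+c(l',r)>c(l,r)+c(l',r').\tag{A.5}$$

Indeed, subtracting a linear function from $g$ does not change the difference between the two sides. We may thus assume $g(l')=g(r')$. Because $l'$ and $r'$ are kinks, $A=g(l')-g(l)$ and $B=g(r')-g(r)$ are then positive. Now (A.5) reads

$$\frac{A^2}{r'-l}+\frac{B^2}{r-l'}>\frac{(A-B)^2}{r-l},$$

which holds because $A^2+B^2>(A-B)^2$.

*Step 3: rearrangement into a sweep.* Let $\Gamma_S$ be the counting measure on the cells of $S$, and put $\Gamma=\Lambda^{-1}\sum\alpha_S\Gamma_S$. Then $\int c\,d\Gamma=1$. The marginals of $\Gamma$ are $\delta_0+\Pi$ and $\Pi+\delta_1$, where $\Pi=\Lambda^{-1}\sum_S\alpha_S\sum_{t\in S}\delta_t$ has mass $K$. Define

$$T(x)=\inf\{t:\Pi((0,t])\ge x\},\qquad0<x\le K,$$

and set $T=0$ on $(-1,0]$ and $T=1$ on $(K,K+1)$.

Consider the positive measures on pairs $l<r$ from $P\cup\{0,1\}$ that have the same marginals as $\Gamma$. Let $\Gamma^*$ maximise $\int c\,d\Gamma^*$ among them. Its support contains no two pairs $(l,r)$, $(l',r')$ with $l<l'<r'<r$. Otherwise, moving some mass from them to $(l,r')$ and $(l',r)$ would increase the integral, by (A.5).

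The support of $\Gamma^*$ is therefore totally ordered, so $\Gamma^*$ is the quantile coupling of its marginals. That is, it is the image of Lebesgue measure on $(-1,K)$ under $x\mapsto(T(x),T(x+1))$. In particular, the maximiser is unique. As $\Gamma^*$ is carried by $\{l<r\}$, the set

$$S(s)=\{T(s),T(s+1),\dots,T(s+K-1)\}$$

has $K$ distinct points for almost every $s\in(0,1)$, and $\Gamma^*=\int_0^1\Gamma_{S(s)}\,ds$. Hence

$$\int c\,d\Gamma^*=\int_0^1E_{S(s)}(g)\,ds\le1=\int c\,d\Gamma.$$

By uniqueness, $\Gamma=\Gamma^*$.

The measure $\nu_S$ is the restriction to $(0,1)$ of

$$\int\frac{g(r)-g(l)}{r-l}(\delta_r-\delta_l)\,d\Gamma_S(l,r),$$

which is linear in $\Gamma_S$. So $\Gamma=\Gamma^*$ implies $\mu=\Lambda\int_0^1\nu_{S(s)}\,ds$. Define $y$ by $y(0)=0$ and

$$y'(s+k)=\Lambda\,\nu_{S(s)}(\{T(s+k)\}),\qquad k=0,\dots,K-1.$$

Then $y'\ge0$ and $\int_{\{T=t\}}y'=\mu(\{t\})$ for each $t\in P$, so $y$ is a sweep. Since $T$ is nondecreasing, $q(y(x))=T(x)$ for almost every $x$ with $y'(x)>0$. The designs (2) of this sweep are thus $\Lambda\nu_{S(s)}$, and (A.2) gives $L(y,\mu)\le\Lambda$. This proves (A.3) for the measures of Step 1.

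*Step 4: general $\mu$.* Choose probability measures $\mu_N$, each with finite support of more than $K$ points in $(0,1)$, converging weakly to $\mu$. Their quantile functions satisfy $d_N:=\int_0^1|q_N-q|^{1/2}\to0$. Since $\|\delta_s-\delta_t\|\le|s-t|^{1/2}$, every sweep satisfies

$$|L(y,\mu_N)-L(y,\mu)|\le\int_0^Ky'\,|q_N(y)-q(y)|^{1/2}\,dx=d_N.$$

Also $|\int g\,d\mu_N-\int g\,d\mu|\le d_N$ for every $g\in\mathcal C_K$. Each side of (A.3) therefore changes by at most $d_N$ when $\mu$ is replaced by $\mu_N$. Letting $N\to\infty$ completes the proof. ∎

### A.2 Proof of Theorem 2

**Lemma 2** *If $f\in\mathcal F$ has finite variance and $a\ge0$ is integrable, then $\sigma^2(g)(\int ag)^2\ge\kappa(a)$.*

*Proof.* Let $Q_\eta$ be $F^{-1}$ clipped at its values at $\eta$ and $1-\eta$. Clipping does not increase the variance, and $\int H'=0$ for $H\in\mathcal H$. Hence

$$\int_\eta^{1-\eta}\frac Hg=-\int_0^1H'Q_\eta\le\|H'\|_2\,\sigma(g).$$

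Let $\eta\to0$ and use $(\int\sqrt{aH})^2\le\int ag\cdot\int H/g$. ∎

Put $\nu^{(K)}=(K+1)^{-1}\sum_ka_0(\tau_k)\delta_{\tau_k}$ with $\tau_k=k/(K+1)$. The kernel $G(s,t)a_0(s)a_0(t)$ is continuous and bounded by one on $(0,1)^2$. Therefore

$$\|\nu^{(K)}\|^2\to\|a_0\|^2=\operatorname{Var}\{\arcsin(2U-1)\}=\pi^2/4-2.$$

Fatou's lemma gives $\liminf\int g\,d\nu^{(K)}\ge\int a_0g$. The lower bound now follows from Lemma 2.

For sharpness, maximise $\Phi(H)=4\int\sqrt{a_0H}-\|H'\|_2^2$ over $\mathcal H\cup\{0\}$. Since $H(t)\le\|H'\|_2\sqrt{t(1-t)}$, the derivatives along a maximising sequence are bounded in $L^2$. A subsequence converges uniformly, with weakly convergent derivatives, and its limit $H$ is a maximiser. It is nonzero because $\Phi$ is positive at small multiples of any element of $\mathcal H$.

For smooth compactly supported $\phi\ge0$, the inequality $\Phi(H+\eta\phi)\le\Phi(H)$ gives $\int H'\phi'\ge0$ as $\eta\downarrow0$. So $H$ is concave, and hence positive on $(0,1)$. Two-sided variations then give $-H''=\sqrt{a_0/H}$. Varying the scale of $H$ gives $\int\sqrt{a_0H}=\|H'\|_2^2$.

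The law with quantile function $-H'$ has $g=\sqrt{H/a_0}$ and $\sigma^2(g)=\|H'\|_2^2=\int a_0g$. Consequently,

$$\sigma^2(g)\Big(\int a_0g\Big)^2=\frac{(\int\sqrt{a_0H})^4}{\|H'\|_2^2}\le\kappa(a_0),$$

so Lemma 2 holds with equality. The function $a_0g=\sqrt{a_0H}$ is bounded and continuous, so its Riemann sums converge. Thus $\mathrm{ARE}_1(K,f)\to\theta^*$. The numerical enclosure was obtained in Section 3. ∎

### A.3 Proof of Theorem 3

Lemma 2 and (A.1) give $\kappa(a)\le\sigma^2(g)I_K(g)\ell_K(a)^2$. So $e_K^{LS}$ is at least the stated supremum.

For the converse, use Hoeffding's formula

$$\sigma^2(g)=\iint\frac{G(s,t)}{g(s)g(t)}\,ds\,dt,$$

with $\sigma^2(0)=\infty$. By Fatou's lemma, this functional is lower semicontinuous on $\mathcal C_K$. It is finite at $t(1-t)\in\mathcal C_K$. It therefore attains a finite minimum $\sigma_*^2$ at some $g_*\ne0$. Let $Q$ be the centred quantile function of $g_*$, and put

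$$H(t)=\int_t^1Q=\int_0^1\frac{G(s,t)}{g_*(s)}\,ds,\qquad a=\frac H{g_*^2}.$$

Then $H\in\mathcal H$ and $\|H'\|_2^2=\int H/g_*=\sigma_*^2$.

For $g\in\mathcal C_K$ and $\eta>0$, the function $(g_*+\eta g)/(1+\eta)$ lies in $\mathcal C_K$. Hence $\sigma^2(g_*+\eta g)\ge\sigma_*^2/(1+\eta)^2$. Applying Fatou's lemma to the nonnegative difference quotients in Hoeffding's formula gives

$$2\int ag\le\liminf_{\eta\downarrow0}\frac{\sigma_*^2-\sigma^2(g_*+\eta g)}\eta\le2\sigma_*^2.$$

Let $a_j=a\,1_{[1/j,1-1/j]}$ for $j\ge3$; this function is integrable. By (A.3), $\ell_K(a_j)\le\sigma_*^2$. By monotone convergence,

$$\liminf_j\kappa(a_j)\ge\frac{(\int H/g_*)^4}{\|H'\|_2^2}=\sigma_*^6.$$

The ratio $\kappa/\ell_K^2$ is invariant under rescaling of $a$, so its supremum is at least $\sigma_*^2$. By (A.2), at $g_*$ every $K$-level design, signed or not, has efficiency at most $\sigma_*^2$ relative to LS. This proves the formula, the attainment and the assertion on negative weights, and shows that $e_K^{LS}=\sigma_*^2$.

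The largest element of $\mathcal C_1$ is $\sqrt{t(1-t)}$. Its quantile function is $\arcsin(2t-1)$, so $e_1^{LS}=\pi^2/4-2$. The remaining bounds were obtained in Section 3. ∎

### A.4 Proof of Theorem 4

(a) Use the sweep $y(x)=x/K$, and write $J(t)=\mu((0,t])$. Then

$$K\nu_s((0,U])=\lfloor KJ(U)-s\rfloor+1=KJ(U)-W+1-s,$$

where $W$ is the fractional part of $KJ(U)-s$. If $s$ is uniform on $(0,1)$ and independent of $U$, then $W$ is uniform and independent of $U$. Thus

$$K^2\ell_K(\mu)^2\le E\operatorname{Var}\{KJ(U)-W\mid s\}\le K^2\|\mu\|^2+\tfrac1{12}.$$

Theorem 1 gives the first claim. The second follows from $\|\lambda_M\|^2=(M+2)/(12M)$ and $\|\lambda_\infty\|^2=1/12$.

(b) For $\mu=\lambda_\infty$ and fixed $s$, the variable $K\nu_s((0,U])$ is the sum of a uniform variable on $\{0,\dots,K-1\}$ and an independent Bernoulli$(1-s)$ variable. Hence

$$e_K(\lambda_\infty)\ge K^2\Big(\int_0^1\sqrt{K^2-1+12s(1-s)}\,ds\Big)^{-2}.$$

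Evaluating the integral gives the stated expression. Jensen's inequality shows that it strictly exceeds $K^2/(K^2+1)$.

For the upper bound, take the logistic law, $g(t)=t(1-t)$, for which $I(\lambda_\infty,g)=1/3$. If $|S|\le K$, then

$$E_S(g)=\frac13\Big\{1-\sum_{\text{cells}}(r-l)^3\Big\}\le\frac13\{1-(K+1)^{-2}\},$$

and (A.2) applies. Finally, (A.3) gives $\ell_1(\lambda_\infty)=\int_0^1\sqrt{t(1-t)}\,dt=\pi/8$, so $e_1(\lambda_\infty)=16/(3\pi^2)$. ∎

### A.5 Proof of Theorem 5

Write $v(t)=\sqrt{t(1-t)}$. Since $G\ge0$, every nonnegative design with at most $K$ levels satisfies

$$\sum_kb_kv(\tau_k)\le\sqrt K\,\|\nu\|.\tag{A.6}$$

From $|\Psi''|\le\Psi'$ we get $|f_n'|\le f_n/h$, so $g_n$ is Lipschitz with constant $1/h$. From $\Psi'=\Psi(1-\Psi)$ and Jensen's inequality, both $g_n$ and $\hat g$ are at most $v^2/h$. In particular, $I_K(g_n)$ is finite. The laws $F_n$ are tight, so $\sup g_n=\sup f_n$ is bounded away from zero. Since $I_K(g_n)\ge4\sup g_n^2$, we obtain $\liminf I_K(g_n)>0$.

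*Step 1: the selected design.* The density of $\varepsilon_1+Z_1$ is positive and continuous, so $\tilde\beta-\beta=O_p(m^{-1/2})$. The empirical distribution function of $\varepsilon_1,\dots,\varepsilon_m$ is uniformly within $O_p(m^{-1/2})$ of $F$. The covariates are bounded, and $\Psi$ and $\Psi'$ are Lipschitz and of bounded variation. Therefore

$$\|\hat F-F_n\|_\infty=O_p(m^{-1/2}h^{-1}),\qquad\|\hat F'-f_n\|_\infty=O_p(m^{-1/2}h^{-2}).$$

Evaluating at $\hat F^{-1}(t)$ and using the Lipschitz property of $g_n$ gives

$$\|\hat g-g_n\|_\infty\le\|\hat F'-f_n\|_\infty+h^{-1}\|\hat F-F_n\|_\infty.$$

So the event $A_n=\{\|\hat g-g_n\|_\infty\le h^3\}$ has probability tending to one.

On $A_n$, the set $\{\hat g\ge h^2\}$ is nonempty for large $n$, and $|\hat g-g_n|\le\min(h^3,v^2/h)\le hv$. Outside that set, $\hat g\le\min(h^2,v^2/h)\le\sqrt h\,v$. Deleting levels from a nonnegative design does not increase $\|\nu\|$. By (A.6), these facts give

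$$\big|I(\hat\nu,\hat g)^{1/2}-I_K(g_n)^{1/2}\big|\le\sqrt K\,(h+\sqrt h).\tag{A.7}$$

For large $n$, every selected level $\tau$ also satisfies

$$g_n(\tau)\ge h^2/2,\qquad v(\tau)^2\ge h^3/2,\qquad|\hat g(\tau)/g_n(\tau)-1|\le2h.\tag{A.8}$$

The observations with $i>m$ are independent of the pilot sample. It therefore suffices to prove the limit conditionally, along an arbitrary sequence of pilot outcomes in $A_n$. From now on, $\hat\nu$ and $\hat g$ are deterministic.

*Step 2: one level.* Fix a sequence of selected levels $\tau$. Put $\xi=F_n^{-1}(\tau)$, $z_i=(1,x_i^T)^T$, $C=\operatorname{diag}(1,D)$, $e_i=\varepsilon_i+hZ_i-\xi$, and

$$r=\frac{v(\tau)}{\sqrt n\,g_n(\tau)},\qquad W_n=\frac1{\sqrt n\,v(\tau)}\sum_{i>m}z_i(\tau-1\{e_i<0\}).$$

Then $W_n=O_p(1)$. By (A.8), $r/h\to0$ and $\sqrt n\,v(\tau)\to\infty$. For the check loss $\rho_\tau$, the identity of Knight (1998) states that

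$$\rho_\tau(e-d)-\rho_\tau(e)=-d(\tau-1\{e<0\})+\int_0^d(1\{e\le t\}-1\{e\le0\})\,dt,\qquad e\ne0.$$

For fixed $u$, it gives

$$\frac1{r\sqrt n\,v(\tau)}\sum_{i>m}\{\rho_\tau(e_i-rz_i^Tu)-\rho_\tau(e_i)\}=-u^TW_n+\sum_{i>m}R_i,$$

where the $R_i$ are independent and $0\le R_i\le|z_i^Tu|/\{\sqrt n\,v(\tau)\}$.

Since $|(\log f_n)'|\le1/h$ and $r/h\to0$, the density $f_n$ equals $\{1+o(1)\}g_n(\tau)$ within distance $O(r)$ of $\xi$. Hence $\sum ER_i\to u^TCu/2$. The bound on $R_i$ then gives $\operatorname{Var}\sum R_i\to0$.

The rescaled objective is thus convex and equal to $u^TCu/2-u^TW_n+o_p(1)$ for each $u$. By the Basic Corollary of Hjort and Pollard (1993), the minimiser of such a function is $C^{-1}W_n+o_p(1)$. Its slope part reads

$$\sqrt n\,g_n(\tau)(\hat\beta_\tau-\beta)=\frac{D^{-1}}{\sqrt n}\sum_{i>m}x_i(\tau-1\{U_i<\tau\})+o_p(v(\tau)),$$

where the $U_i=F_n(\varepsilon_i+hZ_i)$ are iid uniform.

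*Step 3: the average.* Summing over the levels and using (A.6) and (A.8), we find

$$\sqrt{nI(\hat\nu,\hat g)}\,(\hat\beta-\beta)=\frac{D^{-1}}{\sqrt n}\sum_{i>m}x_i\zeta_i+o_p(1),\qquad\zeta_i=\frac{\sum_kb_k(\tau_k-1\{U_i<\tau_k\})}{\|\hat\nu\|}.$$

The $\zeta_i$ are iid with mean zero and variance one. They are bounded by $O(h^{-3/2})=o(\sqrt n)$. Lindeberg's theorem and (A.7) give the asserted normal limit.

*Step 4: the limiting precision.* If $f\in\mathcal F$, then $f_n\to f$ locally uniformly on $\{f>0\}$, and the quantiles converge. So $g_n\to g$ pointwise, and $\liminf I_K(g_n)\ge I_K(g)$.

Conversely, take a nonnegative design $\nu$ with at most $K$ levels. Put $\xi_k=F_n^{-1}(\tau_k)$ and $X=\sum_kb_k1\{\varepsilon_1+hZ_1\le\xi_k\}$. Applying the definition of $I_K(g)$ conditionally on $Z_1$ gives

$$\int g_n\,d\nu=E\sum_kb_kf(\xi_k-hZ_1)\le I_K(g)^{1/2}\,E\sqrt{\operatorname{Var}(X\mid Z_1)}\le I_K(g)^{1/2}\|\nu\|.$$

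Thresholds outside $\{f>0\}$ contribute to neither side of the first inequality. Thus $I_K(g_n)\le I_K(g)$, which proves (a).

For (b) and (c), apply the definitions of $e_K^{LS}$ and $e_K(\lambda_\infty)$ to $f_n\in\mathcal F$. In (b), the variance of $F_n$ is $\sigma^2+\pi^2h^2/3\to\sigma^2$. In (c), $f_n\to f$ in $L^1$, so Fatou's lemma gives $\liminf\int f_n^2\ge\int f^2$. ∎
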